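# Directed Network Formation with a Fixed Horizon: Hubs, Symmetry and the Price of Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the directed network formation game of Celis and Mousavifar. Each of $n$ agents pays $c$ per outgoing link and gains one unit for every agent she reaches within $k$ steps. A planner would route everything through a hub, but when links are expensive the hub prefers to quit. We ask how good a stable (Nash) network can then be.

For fixed $k\ge 3$ and $c\ge 1$, we prove that the average loss (link costs plus unreached agents) of the best stable network is $\Theta(\min\{c^{1+1/(k-2)},\,cn^{1/k},\,n\})$. The leading constant is $1$ if $c\to\infty$ and $c/n^{1-2/k}$ tends to $0$ or $\infty$. Thus the price of stability, measured in losses, reaches order $n^{1/k}$ although all agents are identical. For fixed $k\ge3$ and growing $c$, we show that $n^{1-1/(k-1)}$ is the threshold above which all utilities in a stable network agree up to $o(n)$. We also prove that the Kautz graph of out-degree $d\ge2$ and diameter $k$ is stable exactly when $c\le d^{k-1}$.

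## 1. Introduction

On a platform such as Twitter, a few heavily connected accounts can keep everyone within a few steps of everyone else. This is cheap for the population, but only because those accounts maintain many links. It is natural to ask when they are willing to do so, and what happens to everyone else when they are not.

The directed model of Celis and Mousavifar [2015] is a simple setting for this question. There are $n$ agents, a link costs its owner $c$, and an agent benefits from everyone within distance $k$ of her. We call $k$ the *horizon*. Celis and Mousavifar study two kinds of networks. The *flower* is sparse, and a single hub serves everyone. The *Kautz graph* treats all agents equally but uses many more links. They show that the flower is stable for costs below about $k/2$, and the Kautz graph for costs up to $1$. For a fixed horizon this covers only constant costs, although connecting the population remains worthwhile up to costs of order $n$.

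We ask: *as links become expensive, how good is the best stable network, and does it still rely on a hub?* Stability means Nash equilibrium throughout. An agent's *loss* is what she spends on links plus the number of agents she fails to reach. A planner can achieve an average loss of at most $2c$. For fixed $k\ge3$ and $\varepsilon>0$, and $n\to\infty$, we find three regimes.

| Link cost | Least average loss of a stable network | Attained asymptotically by |
|---|---|---|
| $1\ll c\ll n^{1-2/k}$ | $(1+o(1))\,c^{1+1/(k-2)}$ | a network with one hub |
| $n^{1-2/k}\ll c\le(1-\varepsilon)n^{1-1/k}$ | $(1+o(1))\,cn^{1/k}$ | a symmetric network |
| $c\ge(1+\varepsilon)n^{1-1/k}$ | $n-1$ | the empty network, the only stable one |

The exponent $1/(k-2)$ has an intuitive explanation. A hub keeps a link only if about $c$ agents depend on it. For the hub to be useful to others, those agents must lie within $k-2$ steps of the link's endpoint, which requires out-degrees of about $c^{1/(k-2)}$. The agents who pay for these links would imitate anyone who paid much less, so everyone must pay about that much. We turn this into a single inequality that holds in every stable network. We match it with networks that we call *bouquets*, which combine a flower with a Kautz graph.

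The same tools address two questions left open by Celis and Mousavifar. We find the exact range of costs for which Kautz graphs are stable. For every large $n$ and $c\le(1-\varepsilon)n^{1-1/k}$, we also construct a stable symmetric network that is asymptotically optimal among all symmetric networks.

Finally, we determine when stability permits extreme inequality, again for fixed $k\ge3$. If $1\ll c\ll n^{1-1/(k-1)}$, a stable network can give one agent utility $o(n)$ and all others $(1-o(1))n$. If $c\gg n^{1-1/(k-1)}$, all utilities in a stable network agree up to $o(n)$.

## 2. Preliminaries

Throughout, $k\ge2$ is an integer and $c>0$. In asymptotic statements $k$ is fixed, $n\to\infty$, and $c$ may depend on $n$. We write $f\ll g$ for $f=o(g)$. Let
$$M_j(x)=1+x+\dots+x^j,$$
so that $M_j(x)\le(1+x)^j$ for $x\ge0$.

### 2.1. The Model

Let $V$ be a set of $n$ agents. Agent $v$ chooses a set $S_v\subseteq V\setminus\{v\}$ and builds a directed edge to each of its members. These choices define a network $G$.

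The ball $B_j(v)$ consists of the vertices at directed distance at most $j$ from $v$, including $v$. If all out-degrees are at most $\Delta$, then $|B_j(v)|\le M_j(\Delta)$. Agent $v$ *reaches* the vertices of $B_k(v)$ and *misses* the others. Her utility is
$$U(v)=|B_k(v)|-1-c|S_v|.$$
This is the directed setting ($c_\ell=0$) of Celis and Mousavifar.

**Definition 1 (Loss).** The loss of $v$ is
$$L(v)=n-1-U(v)=c|S_v|+|V\setminus B_k(v)|.$$

### 2.2. Stability and Efficiency

**Definition 2 (Stability, Efficiency and Symmetry).** A network is *stable* if no agent can lower her loss by changing her strategy. It is *efficient* if it minimizes the average loss, and *symmetric* if all agents have the same loss. We write $\mathrm{opt}$ for the least average loss of any network and $\sigma$ for the least average loss of a stable network.

**Remark 3.** An edge is *addable* or *removable* if its owner strictly gains by adding or deleting that edge alone. A stable network has no such edge. Proposition 7 of Celis and Mousavifar [2015] also asserts the converse, which fails.

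For example, take $k=3$ and $c\le1$. Let $V=A\cup B\cup\{z\}$ with $|A|=|B|=2$, and include all edges from $A$ to $B$, from $B$ to $z$, and from $z$ to $A$. No edge is addable or removable, yet an agent in $A$ gains by replacing her two links with one link to $z$. We use their definition of stability, namely Nash equilibrium.

### 2.3. Preliminary Observations

**Lemma 4.**

1. In a stable network, every agent has loss at most $n-1$ and out-degree at most $n/c$. If $c\ge1$, the empty network is stable.
2. If $c\le n-1$, then $c\le\mathrm{opt}\le2c$.
3. If $u$ switches to a strategy $S$, then every other vertex she reaches lies in $\bigcup_{s\in S}B_{k-1}(s)$, where the balls are taken before the switch.

*Proof.* (1) The empty strategy has loss $n-1$. In the empty network, each new link reaches only one agent.

(2) An agent either pays for a link or misses $n-1$ agents. The star with edges in both directions has $2(n-1)$ edges and diameter at most $2$.

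(3) A shortest path from $u$ does not return to $u$. Hence all its edges after the first were present before the switch. ∎

## 3. Related Work

For $k=\infty$ the game is the one-way flow model of Bala and Goyal [2000]. There the directed cycle is both stable and efficient for $c\le n-1$, so the price of stability is $1$.

Celis and Mousavifar [2015] introduced the finite-horizon model studied here. They show that a balanced flower is efficient and stable when $4\le k\le2\sqrt n$ and $1\le c<\lfloor k/2\rfloor-1$, and that Kautz graphs are stable for $c\le1$. They ask whether Kautz graphs are stable for any $c>1$, and which symmetric stable networks are optimal. Their later version [2017] still lists the existence of symmetric stable networks as open. We know of no earlier work that determines the best stable network for a fixed horizon and growing costs.

When links can be used in both directions, a hub need not pay for her links, and good equilibria are easy to find. In the network creation game of Fabrikant et al. [2003], the price of stability is at most $4/3$ (see Tardos and Wexler [2007]). Distance bounds were introduced into that game by Bilò et al. [2011]. The closest model to ours is the celebrity game of Àlvarez et al. [2015]. With unit weights, its cost function is our loss with undirected distances, and its price of stability is $1$ for all $k\ge2$ and $c\le n-1$. Our results show that directing the links raises this ratio to a power of $n$.

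Laoutaris et al. [2008] study a directed game in which agents have a fixed budget of links and minimize total distance. For identical agents, they show that stable networks are nearly fair and that the price of stability is constant. Johnson and D'Souza [2013] bound inequality in the equilibria of undirected games.

We borrow several ideas. Comparing one agent with another through a shortest-path tree is a standard device, used for example by Albers et al. [2006] and by Johnson and D'Souza. Our contribution is to iterate such a comparison down the tree, so that it bounds the growth of the tree itself. Kautz graphs go back to Elspas et al. [1968], and the estimate $|B_j(v)|\le M_j(\Delta)$ is the Moore bound (see Miller and Širáň [2005]). Copying vertices to adjust the order of a digraph of small diameter is familiar from network design [Fiol and Lladó 1992]. Here the copies must also preserve every agent's incentives. All proofs below are self-contained.

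## 4. The Price of Stability

Define
$$\rho=\min\{c^{1/(k-2)},\,n^{1/k}\}\quad\text{for }k\ge3,\qquad \rho=\sqrt n\quad\text{for }k=2.$$

**Theorem 5.** Fix $k\ge2$ and let $c\ge1$. If $k=2$, assume that $c\ge c_0$ for a constant $c_0>1$. Then
$$\sigma=\Theta(\min\{c\rho,\,n\}).$$
If moreover $c\to\infty$, and either $c\ll n^{1-2/k}$ or $c\gg n^{1-2/k}$, then
$$\sigma=(1+o(1))\min\{c\rho,\,n\}.$$
The lower bounds hold for the loss of every individual agent in every stable network.

The proof combines an inequality (Theorem 7) with two constructions (Theorems 13 and 14). We first show how they fit together.

*Proof.* For the lower bound, consider an agent with loss $L$ in a stable network. We may assume $L<n-1$. She then owns a link, so $L\ge c$. Put $b=2+L/c$, and note that $b\le3L/c$. Theorem 7 gives
$$\frac{b^k}{n}+\frac{b^{k-2}}{c}\ge1. \tag{1}$$
If $k\ge3$, one of the two terms is at least $1/2$. Hence $b\ge\rho/2$ and $L\ge c\rho/6$. If $k=2$, then (1) gives $b\ge\sqrt{(1-1/c)n}$, so again $L=\Omega(c\rho)$.

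Now make the additional assumptions, and suppose that $b\le\rho$.

- If $c\ll n^{1-2/k}$, the first term of (1) is $o(1)$, so $b^{k-2}\ge(1-o(1))c$.
- If $c\gg n^{1-2/k}$, the second term is $o(1)$, so $b^k\ge(1-o(1))n$.

In all cases $b\ge(1-o(1))\rho$. Since $\rho\to\infty$, we obtain $L\ge(1-o(1))c\rho$.

For the upper bound, the empty network gives $\sigma<n$. Fix $\varepsilon\in(0,1)$. If $c\le(1-\varepsilon)n^{1-1/k}$, Theorem 14 gives $\sigma\le(1+o(1))cn^{1/k}$. Otherwise $\sigma<n<cn^{1/k}/(1-\varepsilon)$. As $\varepsilon$ is arbitrary,
$$\sigma\le(1+o(1))\min\{cn^{1/k},\,n\}. \tag{2}$$

For $k\ge3$, let $d=\max\{7,\lceil c^{1/(k-2)}\rceil\}$. If $n\ge2d^k$, Theorem 13 gives $\sigma\le c(d+2)$. Otherwise (2) gives $\sigma=O(cd)$. When $1\ll c\ll n^{1-2/k}$, the first case applies for large $n$, and $d+2=(1+o(1))\rho$. Together with (2), this proves both upper bounds. ∎

**Corollary 6.** Under the first assumptions of Theorem 5, and for $c\le n-1$,
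$$\sigma/\mathrm{opt}=\Theta(\min\{\rho,\,n/c\}).$$
If $c=\gamma n^{1-1/k}$ for a constant $\gamma>0$, then the ratio of the best stable welfare to the optimal welfare tends to $\max\{1-\gamma,0\}$. Here welfare is the sum of the utilities.

*Proof.* Combine Theorem 5 with Lemma 4(2). The welfare ratio is $(n-1-\sigma)/(n-1-\mathrm{opt})$. ∎

For $k=2$ there is a jump at $c=1$. When $c\le1$ the two-way star is stable, since each link of the center is her only route to its endpoint, and every other agent has the least possible loss. For every fixed $c>1$, the ratio $\sigma/\mathrm{opt}$ has order $\sqrt n$.

### 4.1. The Lower Bound

The following inequality holds for all $n$, $k\ge2$ and $c>0$.

**Theorem 7.** Let $v$ be an agent with $L(v)<n-1$ in a stable network, and let $a=1+L(v)/c$. Then
$$\frac{a^k}{n}+\frac{1+a+\dots+a^{k-2}}{c}\ \ge\ 1.$$

We first record what an agent can achieve by imitating $v$. Fix a shortest-path tree rooted at $v$ with vertex set $B_k(v)$. For $h\ne v$, let $D(h)$ consist of $h$ and its descendants in this tree. If $h\notin B_k(v)$, let $D(h)=\emptyset$.

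**Lemma 8.** For any two agents $h\ne v$ in a stable network, $L(h)\le L(v)+|D(h)|$.

*Proof.* Let $h$ switch to $S_v\setminus\{h\}$, which costs at most $c|S_v|$. Take $w\in B_k(v)$ outside $D(h)\cup\{v\}$. The tree path from $v$ to $w$ avoids $h$, and $h$ now links to its second vertex. Hence $h$ reaches $w$.

So everything that $h$ misses lies in $(V\setminus B_k(v))\cup D(h)\cup\{v\}$. This set contains $h$, who does not miss herself. She therefore misses at most $|V\setminus B_k(v)|+|D(h)|$ agents, and the claim follows from stability. ∎

*Proof of Theorem 7.* Write $L=L(v)$. Since $L<n-1$, the root $v$ has a child. Starting from $v$, repeatedly move to a child with the largest subtree, until a vertex without children is reached. This gives vertices $h_1,\dots,h_r$ with $1\le r\le k$. Let $t_i=|D(h_i)|$, so that $t_r=1$.

By Lemma 8, $h_i$ has out-degree at most $(L+t_i)/c$. For $i<r$ it follows that
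$$t_i\le1+\frac{L+t_i}{c}\,t_{i+1}\le a\,t_{i+1}+\frac{t_it_{i+1}}{c}.$$
Dividing by $t_it_{i+1}$ makes this recursion linear:
$$\frac1{t_{i+1}}\le\frac a{t_i}+\frac1c.$$
Iterating, and using $a\ge1$ and $r\le k$, we get
$$1=\frac1{t_r}\le\frac{a^{k-1}}{t_1}+\frac{M_{k-2}(a)}{c}. \tag{3}$$

It remains to show that $t_1\ge n/a$. Let $m$ be the number of agents that $v$ misses. Then
$$c|S_v|+m=L<n-1\le t_1|S_v|+m.$$
Hence $t_1>c$, and so $n-1\le(t_1/c)(c|S_v|+m)=t_1L/c$. This gives $n\le at_1$. Substituting into (3) completes the proof. ∎

**Remark 9.** Suppose only that no agent can lower her loss by more than a factor $\beta\ge1$. Lemma 8 becomes $L(h)\le\beta(L(v)+|D(h)|)$. With $a=1+\beta L(v)/c$, the same proof gives $a^k/n+\beta M_{k-2}(a)/c\ge1$. Thus for fixed $\beta$ and $k\ge3$, the bound $\Omega(\min\{c\rho,n\})$ also holds for these approximate equilibria.

### 4.2. Collapse

Above $n^{1-1/k}$, single deletions already rule out every nonempty network.

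**Proposition 10.** If a nonempty network has no removable edge, then $c\le(1+n/c)^{k-1}$. Hence, for fixed $k$ and $\varepsilon>0$ and large $n$, only the empty network is stable when $c\ge(1+\varepsilon)n^{1-1/k}$.

*Proof.* By deleting an edge $uw$, agent $u$ loses at least $c$ vertices, all of them in $B_{k-1}(w)$. The sets lost by deleting different edges of $u$ are disjoint. So all out-degrees are at most $n/c$, and $c\le M_{k-1}(n/c)\le(1+n/c)^{k-1}$.

If $c\ge(1+\varepsilon)n^{1-1/k}$ and $n$ is large, then $1+n/c<n^{1/k}<c^{1/(k-1)}$, which contradicts this bound. ∎

## 5. Stable Networks

In this section we construct the networks used in Theorem 5. In each of them everybody reaches everybody, so we only have to show that nobody gains by using fewer links. For an integer $d\ge2$, put
$$N=(d+1)d^{k-1},\qquad M=M_{k-1}(d),\qquad P=M_{k-2}(d).$$
We will use the relations
$$N-1-(d-1)M=d^{k-1},\qquad M=d^{k-1}+P,\qquad P\le2d^{k-2}. \tag{4}$$

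### 5.1. Kautz Graphs

The vertices of the Kautz graph $K(d,k)$ are the $N$ words $x_1\dots x_k$ over $\{0,\dots,d\}$ in which consecutive letters differ. The word $x_1\dots x_k$ links to its $d$ *successors* $x_2\dots x_ky$, where $y\ne x_k$.

There is a walk of length $k-1$ from $x$ to $z$ if $z_1=x_k$, and a walk of length $k$ otherwise. So every agent has loss $cd$.

**Theorem 11.** For $d\ge2$ and $k\ge2$, the graph $K(d,k)$ is stable with horizon $k$ if and only if $c\le d^{k-1}$.

*Proof.* Suppose $c\le d^{k-1}$. A strategy with at least $d$ links is no improvement. By Lemma 4(3) and (4), a strategy with $m\le d-1$ links misses at least
$$N-1-mM=d^{k-1}+(d-1-m)M\ge(d-m)c$$
agents. So it is no improvement either.

Conversely, call the letters $2,\dots,d$ *high*. For each high letter $y$, let $w_y=\cdots010y$ be the word of length $k$ that alternates between $0$ and $1$ and then ends in $0y$. A word $z$ lies in $B_{k-1}(w_y)$ exactly when a nonempty suffix of $w_y$ is a prefix of $z$. This means that the first high letter of $z$ is $y$, and that it either comes first or follows a $0$.

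There are $d^{k-j}$ such words with the first high letter in position $j$. Hence the $d-1$ balls are disjoint, and each has $M$ vertices. The word $u=0101\cdots$ lies in none of them, so they are unaffected when $u$ changes her strategy. By linking to the words $w_y$, she saves $c$ and misses exactly $N-1-(d-1)M=d^{k-1}$ agents. This is profitable if $c>d^{k-1}$. ∎

For example, the Kautz graph on $24$ vertices pictured by Celis and Mousavifar is stable exactly for $c\le8$.

### 5.2. Bouquets

We now attach hubs to a Kautz graph. Each hub carries trees of copies of Kautz vertices. A copy has a reason to pay for the edges of its tree, because they are its route to the Kautz graph.

A *petal* is a complete $d$-ary tree of depth $k-2$, directed away from its root. It has $P$ vertices. Each vertex has a *type*, which is a vertex of $K(d,k)$, and the types of its children are the $d$ successors of its own type. The $d^{k-2}$ vertices at depth $k-2$ are the *tips*. For $k=2$, a petal is a single tip.

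**Definition 12 (Bouquet).** A bouquet with $q\ge1$ hubs is built as follows.

1. Take a copy $K$ of $K(d,k)$, called the *core*. Each core vertex is its own type.
2. Add hubs $h_1,\dots,h_q$. Give each hub at least $d+1$ petals of her own (exactly $d+1$ if $k=2$), such that every letter is the last letter of the type of one of their roots. The hub links to these roots.
3. Link every tip to the $d$ core vertices that are successors of its type.
4. Link every vertex to every hub other than itself.
5. Optionally, *trim* some tips. To trim a tip, delete it and redirect its incoming edge to the core vertex of the same type.

Let $E\subseteq K$ be the set of types of the trimmed tips. The bouquet is *admissible* if there is a number $\mu$ such that $|E|\le\mu$, each hub loses at most $\mu$ tips, and
$$c+2\mu+P\le d^{k-1}. \tag{5}$$

Trimming serves only to obtain exactly $n$ vertices. We call the core and petal vertices *ordinary*. An ordinary vertex has exactly $d$ ordinary out-neighbors, one for each successor of its type, so its out-degree is $d+q$. A hub with $p$ petals has out-degree $p+q-1$.

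We use bouquets in two ways: one hub with many petals, or many hubs with $d+1$ petals each.

**Theorem 13.** Let $k\ge3$, $d\ge7$, $c\le d^{k-2}$ and $n\ge2d^k$. There is a stable network on $n$ agents with diameter at most $k$ and at most $(d+2)n$ edges.

**Theorem 14.** Fix $k\ge2$ and $\varepsilon\in(0,1)$. For all large $n$, there is a symmetric network on $n$ agents, with diameter at most $k$ and common out-degree $(1+o(1))n^{1/k}$, that is stable for every $c\le(1-\varepsilon)n^{1-1/k}$. For these costs, every symmetric network, stable or not, has loss at least $c(n^{1/k}-1)$.

Both proofs rest on three lemmas.

**Lemma 15.** A bouquet has diameter at most $k$.

*Proof.* Every vertex is within one step of each hub, and each hub is within $k-1$ steps of her petal vertices. It remains to reach a given core vertex $z$.

Let $x$ be ordinary. Every Kautz walk starting at the type of $x$ lifts to a walk from $x$ through ordinary vertices of the same types. Since petals have depth $k-2$, the lifted walk is in the core from step $k-1$ onward. Some Kautz walk of length $k-1$ or $k$ leads from the type of $x$ to $z$, so $x$ reaches $z$.

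A hub has an ordinary out-neighbor whose type ends in $z_1$. From that neighbor, a lifted walk of length $k-1$ ends at $z$. ∎

Let $T_i$ be the set of remaining tips of $h_i$. For $J\subseteq\{1,\dots,q\}$ define
$$W_J=(K\setminus E)\cup\bigcup_{i\in J}T_i,$$
and let $W=W_{\{1,\dots,q\}}$. We will bound the loss of a deviation by counting only the vertices of $W$ that it misses.

**Lemma 16.** In an admissible bouquet, the following hold.

1. $B_{k-1}(h_i)\cap W=T_i$ for every $i$.
2. Let $X$ be a set of ordinary vertices, let $J\subseteq\{1,\dots,q\}$, and let $u$ be any vertex. At least $c(d+|J|-|X|)$ vertices of $W_J\setminus\{u\}$ lie outside $\bigcup_{x\in X}B_{k-1}(x)$.

*Proof.* Consider a path from a hub to $W$, and let $h_i$ be the last hub on it. The next $k-2$ steps descend a petal of $h_i$ without meeting $W$, and the following step ends in $T_i\cup E$. Thus every hub is at distance at least $k-1$ from $W$, and part 1 follows.

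In particular, a path of length at most $k-1$ from an ordinary vertex $x$ to $W$ contains no hub. So $B_{k-1}(x)$ contains at most $M$ vertices of $W$. It contains at most $d^{k-2}$ tips, because a path without hubs cannot enter a petal from outside.

For part 2, write $m=|X|$ and $j=|J|$. We may assume $m<d+j$. Each $T_i$ has at least $\tau=(d+1)d^{k-2}-\mu$ elements. By (5), we have $\tau\ge d^{k-2}$, and each of the numbers
$$M,\qquad \tau,\qquad d^{k-1}-\mu,\qquad \tau-P-\mu,\qquad 2\tau-(d+1)d^{k-2}-1$$
is at least $c$.

*Case $m\le d$.* By (4), the number of uncovered vertices is at least
$$N-\mu+j\tau-1-mM=(d^{k-1}-\mu)+(d-1-m)M+j\tau.$$
If $m\le d-1$, this is at least $c(d-m+j)$. If $m=d$, then $j\ge1$, and the expression equals $(\tau-P-\mu)+(j-1)\tau\ge cj$.

*Case $m=d+i$ with $1\le i<j$.* We count only tips. The number left uncovered is at least
$$j\tau-(d+i)d^{k-2}-1=(j-i-1)\tau+(i-1)(\tau-d^{k-2})+\bigl(2\tau-(d+1)d^{k-2}-1\bigr).$$
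This is at least $c(j-i)$, as required. ∎

**Lemma 17.** In an admissible bouquet, every strategy of every agent has loss at least $c(d+q)$. Hence every agent of out-degree $d+q$ is playing a best response.

*Proof.* Let $u$ switch to $S$. Let $X$ be the set of ordinary vertices in $S$, and let $J=\{i:h_i\notin S\}$. Her links cost $c(|X|+q-|J|)$.

By Lemma 16(1), the balls of radius $k-1$ around the hubs in $S$ do not meet $W_J$. By Lemmas 4(3) and 16(2), she therefore misses at least $c(d+|J|-|X|)$ agents. The two amounts add up to $c(d+q)$. The last claim follows from Lemma 15. ∎

*Proof of Theorem 13.* Take one hub with $p=\lceil(n-N-1)/P\rceil$ petals. We have $p\ge d+1$, because
$$n-N-1\ge d^k-d^{k-1}-1\ge2(d+1)d^{k-2}\ge(d+1)P.$$

The number of vertices exceeds $n$ by at most $P-1=dM_{k-3}(d)$. Remove the excess by trimming at most $M_{k-3}(d)\le d^{k-2}$ tips from each of $d$ petals. Every petal keeps at least $P-M_{k-3}(d)=d^{k-2}\ge c$ vertices. The bouquet is admissible with $\mu=P$, since $c+3P\le7d^{k-2}\le d^{k-1}$.

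By Lemma 17, the ordinary agents are playing best responses. The hub has loss $cp$, and she owns the only edge entering each petal. Under any strategy, she must either buy a link into a given petal or miss all of it, and both options cost at least $c$. So she too is playing a best response. The number of edges is $(n-1)(d+1)+p\le(d+2)n$. ∎

*Proof of Theorem 14.* Let $x=n^{1/k}$ and $d=\lfloor x-\sqrt x\rfloor$, so that $n-N=(k+o(1))x^{k-1/2}$. A hub with $d+1$ petals accounts for $s=1+(d+1)P=(1+o(1))x^{k-1}$ vertices. Take
$$q=\lceil(n-N)/s\rceil=(k+o(1))\sqrt x$$
such hubs, and use the same root types for all of them.

The number of vertices exceeds $n$ by less than $s$. Let $\mu=\lceil s/q\rceil=o(x^{k-1})$. Mark $\mu$ tips of the first hub, and mark the corresponding tips of every other hub. There are at least $s$ marked tips, of at most $\mu$ types. Trim enough of them to leave exactly $n$ vertices.

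For large $n$, condition (5) holds for all $c\le(1-\varepsilon)x^{k-1}$. Every vertex, including each hub, has out-degree $d+q=(1+o(1))x$. The network is therefore symmetric by Lemma 15 and stable by Lemma 17.

Now take any symmetric network, and consider an agent of maximum out-degree $\Delta$. If $\Delta\ge x-1$, her loss is at least $c(x-1)$. Otherwise she misses at least
$$x^k-(1+\Delta)^k\ge(x-1-\Delta)x^{k-1}\ge c(x-1-\Delta)$$
agents, so her loss is again at least $c(x-1)$. By symmetry, the same bound holds for every agent. ∎

## 6. Inequality in Stable Networks

For $c\gg n^{1-2/k}$, the results above show that symmetric networks are asymptotically as good as any stable network. Very unequal stable networks nevertheless persist up to a strictly larger power of $n$.

**Theorem 18.** Fix $k\ge3$ and let $c\to\infty$.

1. If $c\gg n^{1-1/(k-1)}$, then in every stable network any two utilities differ by $o(n)$.
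2. If $c\ll n^{1-1/(k-1)}$, then for all large $n$ there is a stable network of diameter at most $k$ in which one agent has utility $o(n)$ and all others have utility $(1-o(1))n$.

*Proof.* Out-degrees in a stable network are at most $n/c$. By Lemma 8, any two agents satisfy
$$L(h)-L(v)\le|D(h)|\le(1+n/c)^{k-1}.$$
Under the assumption of part 1, this is $o(n)$.

For part 2, we repeat the idea behind petals, this time copying hubs. Let
$$C=\lceil c\rceil,\qquad d=\max\{4,\lceil(2c)^{1/(k-1)}\rceil\},\qquad q=2+\lceil(2C)^{1/(k-2)}\rceil.$$
Start from an untrimmed bouquet with $q$ hubs and $d+1$ petals per hub. It is admissible with $\mu=0$, since $c$ and $P$ are both at most $d^{k-1}/2$. We have $d^{k-1}=O(c)$ and $d=O(q)$, so its number of vertices is
$$n_0=O(cq)=O(c^{(k-1)/(k-2)})=o(n).$$

*Construction.* We call the remaining $n-n_0$ agents *deputies*. Arrange them in $p=\lfloor(n-n_0)/C\rfloor$ rooted trees of depth at most $k-2$, each with between $C$ and $2C$ vertices. Give every deputy an *index* in $\{2,\dots,q\}$, so that her children have distinct indices that differ from her own. This allows $q-2$ children per deputy, which suffices because $(q-2)^{k-2}\ge2C$. Since $p=(1-o(1))n/c\gg q$, we can also make every index in $\{2,\dots,q\}$ occur at some root.

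A deputy of index $i$ links to

- her children,
- the $d+1$ petal roots of $h_i$, and
- every hub $h_j$ with $j\ne i$ for which she has no child of index $j$.

Her out-degree is $d+q$. Finally, $h_1$ drops her links to the other hubs and links to the $p$ roots of the deputy trees instead.

*Diameter.* Call the hubs and deputies *central*, and give $h_i$ the index $i$. Each central vertex of index $i$ links to the petal roots of $h_i$. For every $i$, each vertex either is central of index $i$ or links to such a vertex. So, as in Lemma 15, everyone reaches the core and the petals.

Everyone has an ordinary out-neighbor, and therefore reaches all hubs within two steps. Everyone else links to $h_1$, who is within $k-1$ steps of all deputies. The diameter is thus at most $k$.

*Stability.* After its last central vertex, a path to $W$ descends a petal belonging to the hub of the same index. Hence Lemma 16 holds with the same proof, and its first part applies to every central vertex of index $i$.

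In the proof of Lemma 17, let $J$ be the set of indices not represented in $S$. The links then cost at least $c(|X|+q-|J|)$, and the rest is unchanged. So all agents other than $h_1$ are playing best responses.

The loss of $h_1$ is $c(d+1+p)$. Consider any strategy of hers. No other central vertex has index $1$, so only her links to ordinary vertices help her reach $W_{\{1\}}$. By Lemma 16(2), these links and the vertices of $W_{\{1\}}$ that she misses cost at least $c(d+1)$ together.

She also owns the only edge entering each deputy tree. For each tree, she must therefore buy a link into it or miss at least $c$ deputies. These charges are separate from the previous ones, so her loss is at least $c(d+1+p)$. The network is stable.

Finally, $L(h_1)=c(d+1+p)=(1-o(1))n$, while every other agent has loss $c(d+q)=o(n)$. ∎

## 7. Discussion & Future Work

For a fixed horizon $k\ge3$, the directed game has three thresholds,
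$$n^{1-2/k}\ \ll\ n^{1-1/(k-1)}\ \ll\ n^{1-1/k}.$$
Past the first, an overloaded hub no longer improves the best stable network to leading order. Past the second, no stable network has utilities that differ by a constant fraction of $n$. Past the third, no link survives, although a star still gives average utility $(1-o(1))n$ for every $c\ll n$.

We have determined only the order of $\sigma$, and not its leading constant, when $c$ is bounded or of order $n^{1-2/k}$. Theorem 7 holds for every horizon, but our matching upper bounds assume that $k$ is fixed. Horizons of order $\log n$ and beyond may need other constructions.

Our lower bound uses an agent's freedom to replace many links at once and without consent. It therefore does not apply to the fixed points of the single-edge dynamics of Celis and Mousavifar, although Proposition 10 does. Nor does it apply to their bidirected model, where a new link must be accepted. It would be interesting to know how much cheaper the best stable networks are in those two settings.

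## References

S. Albers, S. Eilts, E. Even-Dar, Y. Mansour and L. Roditty. 2006. On Nash equilibria for a network creation game. In *SODA*, 89–98.

C. Àlvarez, M. Blesa, A. Duch, A. Messegué and M. Serna. 2015. Stars and celebrities: a network creation game. arXiv:1505.03718.

V. Bala and S. Goyal. 2000. A noncooperative model of network formation. *Econometrica* 68, 1181–1229.

D. Bilò, L. Gualà and G. Proietti. 2011. Bounded-distance network creation games. arXiv:1112.4264.

L. E. Celis and A. S. Mousavifar. 2015. A model for social network formation: efficiency, stability and dynamics. arXiv:1510.09025.

L. E. Celis and A. S. Mousavifar. 2017. A model for information networks: efficiency, stability and dynamics. arXiv:1705.03055.

B. Elspas, W. H. Kautz and J. Turner. 1968. *Theory of Cellular Logic Networks and Machines*. Technical report AFCRL-68-0668.

A. Fabrikant, A. Luthra, E. Maneva, C. H. Papadimitriou and S. Shenker. 2003. On a network creation game. In *PODC*, 347–351.

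M. A. Fiol and A. S. Lladó. 1992. The partial line digraph technique in the design of large interconnection networks. *IEEE Transactions on Computers* 41.

S. D. Johnson and R. M. D'Souza. 2013. Inequality and network formation games. arXiv:1303.1434.

N. Laoutaris, L. J. Poplawski, R. Rajaraman, R. Sundaram and S.-H. Teng. 2008. Bounded budget connection (BBC) games or how to make friends and influence people, on a budget. arXiv:0806.1727.

M. Miller and J. Širáň. 2005. Moore graphs and beyond: a survey of the degree/diameter problem. *Electronic Journal of Combinatorics*, Dynamic Survey DS14.

É. Tardos and T. Wexler. 2007. Network formation games and the potential function method. In *Algorithmic Game Theory*, Chapter 19. Cambridge University Press.
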